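# How Many Labels per Input Does S-Divergence Learning Need? Minimax Rates under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The rSDNet classifier of Jana and Ghosh (2026) is motivated by a population target, the network closest to the true posterior in $S$-divergence. Its training objective replaces that posterior by a one-hot label. For tuning parameters $\beta<1$ and $\lambda\neq0$, the divergence is nonlinear in the posterior, and we show that no algorithm attains the target's risk uniformly over posteriors from a bounded number of labels per input.

We then determine how close one can get. Consider a softmax network with polynomial covering numbers and free output biases, a non-atomic feature distribution, and an arbitrary posterior. Given $n\ge k^5$ inputs with $k$ independent labels each, the minimax excess risk has exact order
$$
\big(k\min\{k,\log n\}\big)^{-\min\{2A,\,1+\beta\}},\qquad A=1+\lambda(1-\beta).
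$$
Two networks trained with a debiased loss and then combined attain this rate. If the learner need only come within a factor $C>1$ of the best risk, the exponent becomes $1+\beta$, as long as $C$ is below an explicit constant $C^*_{\beta,\lambda}$. From that constant onward, one label per input suffices. The constant does not depend on $k$, the number of classes or the architecture.

**Keywords:** Neural network classifier; $S$-divergences; repeated labels; minimax lower bound; oracle inequality; polynomial approximation.

## 1 Introduction

Minimum divergence estimation is a standard route to robust inference. The $S$-divergences of Ghosh et al. (2017) form a family indexed by $(\beta,\lambda)$. It contains the density power divergences of Basu et al. (1998) at $\lambda=0$, and the squared Hellinger distance at $(0,-1/2)$. Jana and Ghosh (2026) use this family to train neural classifiers, under the name rSDNet, and recommend $\beta\in(0,0.1]$ with $\lambda\in[-1,-0.5]$. Consistency of such classifiers is also studied by Majumdar et al. (2026).

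The Fisher consistency, calibration and influence function theorems of Jana and Ghosh concern the *minimum $S$-divergence functional*, which minimizes the average divergence between the true and the modelled posterior. They leave generalization guarantees to future work. The functional depends on the posterior probabilities through their $A$-th powers, whereas a one-hot label is unchanged by taking powers. The expected training loss therefore differs from the population risk when $A\ne1$, and a uniform law of large numbers does not connect the two. We ask whether another algorithm, or repeated annotation of each input, can reach the functional. The question matters most under misspecification, where its influence function is non-trivial.

Repeated labels are known to give access to nonlinear properties of a posterior. Casalaina-Martin et al. (2017) and Frongillo et al. (2019) study losses of several observations, and Ahdritz et al. (2025) study calibration from $k$ labels per input. The closest rates that we know are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of $n$ coin biases from $k$ tosses of each coin, with Wasserstein error of order $\varepsilon^{1/2}$ in the regimes they treat, where $\varepsilon=(k\min\{k,\log n\})^{-1}$. Even for two classes and a constant model, inserting this estimate into the risk guarantees only an excess of order $\varepsilon^{\min\{A,1\}/2}$.

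A second line of work allows a constant factor in front of the best risk. For density estimation in total variation, the optimal factor is 2 (Bousquet et al., 2019); see Kale et al. (2026) and Aamand et al. (2026) for recent algorithms. Modak et al. (2025) give a lower bound for Hellinger testing. For regression in exponential families, Baraud and Chen (2020) obtain the factor 150 in squared Hellinger distance, with a fast remainder and an estimator inside the model. These results do not describe what happens below the optimal factor when labels are repeated.

In this work we obtain matching upper and lower bounds for every admissible $(\beta,\lambda)$ with $A\neq1$. Under Assumptions (A1) and (A2) below, and for $n\ge k^5$, the best possible additive error in an oracle inequality with factor $C$ is as follows.

| Factor | Minimax additive error |
|---|---|
| $C=1$ | of exact order $\varepsilon^{\min\{2A,1+\beta\}}$ |
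| $1<C<C^*_{\beta,\lambda}$ | of exact order $\varepsilon^{1+\beta}$ |
| $C\ge C^*_{\beta,\lambda}$ | $O(\sqrt{\log n/n})$, already with $k=1$ |

We use the duality between polynomial approximation and moment matching, developed for non-smooth functionals by Lepski et al. (1999), Jiao et al. (2015) and Wu and Yang (2016). Estimating the risk of each network in this way gives only the error $\varepsilon^A$. Reaching the sharp exponents takes three further ingredients: a polynomial whose error is localized near zero, a midpoint map that supplies curvature even when the loss is not convex, and a moment correction small enough to preserve the extremal risk ratio.

Section 2 describes the problem and the learners. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 The learning framework

### 2.1 Model setup and notations

Let $\Delta_J$ be the probability simplex on $J\ge2$ classes, with vertices $e_1,\dots,e_J$ and interior $\Delta_J^\circ$. The inputs $X_1,\dots,X_n$, $n\ge3$, are independent with law $G$ on a space $\mathcal X$. Given the inputs, each $X_i$ receives $k$ independent labels $Y_{i1},\dots,Y_{ik}$ from the posterior $p^*(X_i)\in\Delta^\circ_J$. The setting of rSDNet is $k=1$.

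A network architecture is a class $\mathcal P$ of measurable maps $\mathcal X\to\Delta_J$. The upper bounds use only the first of the following assumptions, and the lower bounds only the second.

**(A1)** There is $d<\infty$ such that, for each $\alpha\in(0,1/2]$, the class $\mathcal P$ contains an $\alpha$-net of itself in the supremum norm with at most $\alpha^{-d}$ elements.

**(A2)** $G$ is non-atomic, and $\mathcal P$ contains every constant map with value in $\Delta_J^\circ$.

The conditions on $\mathcal P$ hold for a fixed multilayer perceptron or convolutional network with Lipschitz activations, bounded inputs, free output biases, and all other parameters in a ball around zero. Its outputs have the form $v_je^{z_j}/\sum_lv_le^{z_l}$ with $v\in\Delta_J^\circ$ and bounded $z$, so they are uniformly Lipschitz in $v$ and the other parameters.

### 2.2 The $S$-divergence risk and the minimax problem

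Put $A=1+\lambda(1-\beta)$ and $B=\beta-\lambda(1-\beta)$, so that $A+B=1+\beta$. Throughout, we assume
$$
0\le\beta<1,\qquad A>0,\qquad B>0,\qquad \lambda\ne0. \tag{1}
$$
These are all the parameters admitted by Jana and Ghosh except those with $A=1$. When $A=1$, the one-hot loss is unbiased for the risk up to a constant, and one label per input suffices.

For $a,b\ge0$ and $q,p\in\Delta_J$, let
$$
D(a,b)=\frac{b^{1+\beta}}A-\frac{1+\beta}{AB}a^Ab^B+\frac{a^{1+\beta}}B,\qquad S(q,p)=\sum_{j=1}^JD(q_j,p_j).
$$
The population risk of $f:\mathcal X\to\Delta_J$ is $\mathcal R(f)=E_G\,S(p^*(X),f(X))$. The minimum $S$-divergence functional has risk $\mathcal R^\circ=\inf_{f\in\mathcal P}\mathcal R(f)$. For $C\ge1$, we study
$$
\mathcal E_{n,k}(C)=\inf_{\widehat f}\ \sup_{p^*}\ \big\{E\,\mathcal R(\widehat f)-C\,\mathcal R^\circ\big\}.
$$
The supremum is over all measurable $p^*:\mathcal X\to\Delta_J^\circ$. The infimum is over all learners. They may be randomized, may know $G$, and may return a map outside $\mathcal P$. The learners we construct do not use $G$.

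We write
$$
\varepsilon=\frac1{k\min\{k,\log n\}},\qquad \gamma=\min\{2A,1+\beta\}.
$$
The letters $c$ and $K$ denote positive constants that may change between occurrences. They depend only on $\beta,\lambda,J,C$ and $d$, as do the constants implicit in $\asymp$.

### 2.3 A debiased objective and two learners

We replace the one-hot label by a nearly unbiased estimate of $(p_j^*)^A$. The polynomial needed for this is constructed in Appendix A.2.

**Lemma 2.1.** *There is a polynomial $P(t)=\sum_{m=0}^ka_m(1-t)^m$ with $\sum_m|a_m|\le4n^{1/40}$ such that*
$$
|t^A-P(t)|\le K\varepsilon^A\min\{1,\varepsilon/t\}^B,\qquad 0\le t\le1 .
$$

The statistic $H_{ij}=\sum_{m=0}^ka_m\,\mathbb I(Y_{i1}\ne j,\dots,Y_{im}\ne j)$ has conditional mean $P(p_j^*(X_i))$. Our training objective is
$$
\widehat{\mathcal L}(f)=\frac1{nA}\sum_{i=1}^n\sum_{j=1}^J\Big[f_j(X_i)^{1+\beta}-\frac{1+\beta}B\,H_{ij}\,f_j(X_i)^B\Big].
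$$

We also need a way to combine two networks. Define
$$
\phi(a,b)=(a-b)^2\max\{a,b\}^{\beta-1},\qquad \Phi(p,p')=\sum_j\phi(p_j,p'_j),
$$
with $\phi(0,0)=0$. The next lemma is proved in Appendix A.3.

**Lemma 2.2.** *There are a continuous map $\mu:\Delta_J^2\to\Delta_J$ and a constant $c_0>0$ such that, for all $q,p,p'\in\Delta_J$,*
$$
S(q,\mu(p,p'))\le\tfrac12S(q,p)+\tfrac12S(q,p')-c_0\Phi(p,p').
$$

Let $\mathcal F\subset\mathcal P$ be the net in (A1) with $\alpha=n^{-1/\min\{B,1\}}$, and put $\widehat\Phi(f,g)=n^{-1}\sum_i\Phi(f(X_i),g(X_i))$.

- The **one-network learner** minimizes $\widehat{\mathcal L}$ over $\mathcal F$.
- The **two-network learner** finds a minimizer $(f^{(1)},f^{(2)})$ of $\widehat{\mathcal L}(f)+\widehat{\mathcal L}(g)-c_0\widehat\Phi(f,g)$ over $\mathcal F^2$. It returns $x\mapsto\mu(f^{(1)}(x),f^{(2)}(x))$.

Combining two predictors to gain curvature is an idea from aggregation (Audibert, 2007; Kanade et al., 2024), and the criterion resembles $Q$-aggregation (Dai et al., 2012). Here the curvature is used to suppress the bias of $H_{ij}$.

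## 3 Theoretical guarantees

### 3.1 Lower bounds for every learner

The critical factor is
$$
C^*_{\beta,\lambda}=\sup_{0<u<1}\kappa(u),\qquad \kappa(u)=\frac{A+Bu^\beta-(1+\beta)u^B}{A\,(1-u^{B/A})}.
$$
We abbreviate it to $C^*$. It is the worst-case cost of summarizing a random probability by its mean, as the following lemma shows. The proof is in Appendix A.4.

**Lemma 3.1.** *We have $1<C^*<\infty$, and $C^*=1/(1+\lambda)$ when $\beta=0$. For every bounded random variable $Q\ge0$ and every $b\ge0$,*
$$
E\,D(Q,EQ)\le C^*\,E\,D(Q,b).
$$
*If $Q_u$ equals $1/u$ with probability $u\in(0,1)$ and $0$ otherwise, and $r=u^{(1-A)/A}$, then $E\,D(Q_u,1)=\kappa(u)\,E\,D(Q_u,r)>0$.*

With $k$ labels per input, a learner can estimate the first $k$ moments of a posterior probability across inputs. One might therefore expect the attainable factor to tend to 1 as $k$ grows. Our first theorem, proved in Appendix A.5, shows that it never falls below $C^*$.

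**Theorem 3.2 (Lower bounds).** *Assume (1) and (A2). For all $n\ge3$ and $k\ge1$,*
$$
\mathcal E_{n,k}(1)\ge c\,\varepsilon^{\gamma},\qquad\text{and}\qquad \mathcal E_{n,k}(C)\ge c\,\varepsilon^{1+\beta}\quad\text{for each }C\in[1,C^*).
$$

In particular, $\mathcal E_{n,1}(1)$ stays bounded away from zero as $n\to\infty$. The following example shows the mechanism in this simplest case.

**Example 3.1.** Take two classes, the Hellinger parameters $(0,-1/2)$ and the model of constant maps. If $p^*\equiv(1/4,3/4)$, the functional is $(1/4,3/4)$.

Now divide $\mathcal X$ into many small cells. Let $p^*$ be nearly $e_1$ on a random quarter of them and nearly $e_2$ on the rest. The functional is proportional to $((E\sqrt{p_j^*})^2)_j$, so it is nearly $(1/10,9/10)$. Until two inputs share a cell, single labels look alike in the two cases.

**Remark 3.1.** Theorem 3.2 is a minimax statement, and its hard posteriors depend on $n$. It does not exclude consistency at a fixed posterior without a uniform rate.

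Smoothness does not remove the obstruction in high dimension. The proof needs only $M$ cells of equal mass, at an additive cost $Kn^2/M$. The theorem therefore also holds for $G$ uniform on $\{0,1\}^m$ once $2^m\ge Kn^2k^4$. On that space, every posterior probability is 1-Lipschitz in the Hamming metric.

### 3.2 Matching upper bounds

The next theorem is proved in Appendix A.6.

**Theorem 3.3 (Upper bounds).** *Assume (1) and (A1). The following hold for all $n\ge3$, $k\ge1$, $G$ and $p^*$.*

*(i) The two-network learner satisfies $E\mathcal R(\widehat f)\le\mathcal R^\circ+K(\varepsilon^\gamma+n^{-9/20})$.*

*(ii) For each $C>1$, the one-network learner satisfies $E\mathcal R(\widehat f)\le C\mathcal R^\circ+K(\varepsilon^{1+\beta}+n^{-9/20})$.*

*(iii) There is a randomized learner, using one label per input and not restricted to $\mathcal P$, with $E\mathcal R(\widehat f)\le C^*\mathcal R^\circ+K\sqrt{\log n/n}$.*

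If $n\ge k^5$, then $\varepsilon^2\ge n^{-2/5}(\log n)^{-2}\ge c\,n^{-9/20}$. Since $\gamma\le1+\beta<2$, the two theorems give the exact orders.

**Corollary 3.4.** *Assume (1), (A1), (A2) and $n\ge\max\{3,k^5\}$. Then*
$$
\mathcal E_{n,k}(1)\asymp\varepsilon^\gamma,\qquad \mathcal E_{n,k}(C)\asymp\varepsilon^{1+\beta}\quad(1<C<C^*).
$$
*For every fixed $k$, we have $\mathcal E_{n,k}(C)\to0$ as $n\to\infty$ if and only if $C\ge C^*$.*

**Remark 3.2.** The direct extension of rSDNet inserts the $k$ label frequencies into $S$. Even with infinitely many inputs and a correct model, its error can be of order at least $k^{-(1+\beta)}$, compared with $k^{-2(1+\beta)}$ in Theorem 3.3(ii).

To see this, take $J=2$, $p^*\equiv(1/k,1-1/k)$ and $N_k\sim\mathrm{Bin}(k,1/k)$. At the prediction $(z/k,1-z/k)$, the expected objective multiplied by $k^{1+\beta}$ is
$$
E\,D(N_k,z)+k^{1+\beta}E\,D(1-N_k/k,\,1-z/k).
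$$
By (5) below, the first term is a constant plus $D(r_k,z)$, where $r_k=(EN_k^A)^{1/A}$. The second is non-negative and, by (2), is $O(k^{\beta-1})$ at $z=r_k$. The minimizer $z_k$ thus tends to $(EN^A)^{1/A}$, with $N\sim\mathrm{Poisson}(1)$. This limit differs from 1 by strict Jensen's inequality. Hence the risk is at least $k^{-1-\beta}D(1,z_k)\ge ck^{-1-\beta}$ for large $k$, although $\mathcal R^\circ=0$.

### 3.3 On the choice of tuning parameters

By Theorem 3.2, a uniform excess risk of at most $\alpha$ requires both
$$
k\ge c\,\alpha^{-1/(2\gamma)}\qquad\text{and}\qquad k\ge c\,\alpha^{-1/\gamma}/\log n .
$$
Since $A-B=(1-\beta)(1+2\lambda)$, the exponent changes form at $\lambda=-1/2$. It equals $1+\beta$ above this value and $2A$ below it. The range recommended for rSDNet lies on the harder side.

| $(\beta,\lambda)$ | $\gamma$ | Order of $\mathcal E_{n,k}(1)$ as $n\to\infty$ | $C^*$ |
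|---|---|---|---|
| $(0,-0.5)$ | $1$ | $k^{-2}$ | $2$ |
| $(0.1,-0.5)$ | $1.1$ | $k^{-2.2}$ | $\approx1.49$ |
| $(0.1,-1)$ | $0.2$ | $k^{-0.4}$ | $\approx7.9$ |
| $(0.05,-1)$ | $0.1$ | $k^{-0.2}$ | $\approx17.2$ |

## 4 Concluding remarks

Under (A1) and (A2), the risk of the population target of rSDNet can be attained uniformly from single labels exactly when $A=1$, that is, for the density power divergences. For the other admissible parameters, Corollary 3.4 gives the order of the unavoidable error for $n\ge k^5$, and the smallest factor at which that error disappears. This limits how far the population theory of Jana and Ghosh (2026) can be carried over to trained classifiers. It does not contradict their experiments, which measure classification accuracy.

Three questions remain. We have not determined the rates for $n<k^5$, or their dependence on the number of classes. For learners that must return a single network, the error at $C=1$ is only known to lie between the orders $\varepsilon^\gamma$ and $\varepsilon^A$ when $n\ge k^5$; the upper bound follows from (7). Finally, our learners search a net and have unoptimized constants, so efficient training with the debiased loss needs separate study.

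## Appendix A: Proof of the results

### A.1 Elementary estimates

Let $g$ be continuous on $[0,\infty)^2$, homogeneous of degree $1+\beta$ and positive off the diagonal. Suppose that $g(1,b)/(b-1)^2$ has a finite positive limit as $b\to1$. Then $g\asymp\phi$. Indeed, on the compact set $\{\max\{a,b\}=1\}$ the ratio $g/\phi$ extends to a positive continuous function.

This applies to $D$, which is positive off the diagonal by the weighted AM–GM inequality, and for which the limit is $(1+\beta)/2$. Thus
$$
D(a,b)\asymp\phi(a,b). \tag{2}
$$
Put $\omega=\min\{1/2,B/(1+\beta)\}$, so that $A/(1-\omega)=\gamma$. For $a,b\in[0,1]$,
$$
|a^B-b^B|\le K\phi(a,b)^\omega,\qquad b^B\le K\big(a^B+D(a,b)^{B/(1+\beta)}\big). \tag{3}
$$
For the first inequality, let $M=\max\{a,b\}>0$ and $x=|a-b|/M\le1$. Then $|a^B-b^B|\le2M^Bx\le2(M^{1+\beta}x^2)^\omega$. For the second, either $b\le2a$, or (2) gives $D(a,b)\ge cb^{1+\beta}$.

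We also use the Fejér polynomial
$$
\Psi_N(w)=\prod_{i=1}^{N-1}\Big(1-\frac w{\sin^2(\pi i/N)}\Big),
$$
which satisfies $\Psi_N(\sin^2\vartheta)=\sin^2(N\vartheta)/(N^2\sin^2\vartheta)$. Hence
$$
\Psi_N(0)=1,\qquad 0\le\Psi_N(w)\le\min\{1,(N^2w)^{-1}\}\quad\text{on }[0,1]. \tag{4}
$$

### A.2 Proof of Lemma 2.1

For $k\le2$, we have $\varepsilon\ge1/4$ and may take $P=0$. For $k\ge3$, put
$$
N=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\Big\lceil\frac{\log n}{200}\Big\rceil\Big\},\qquad \ell=\Big\lfloor\frac{k-1}{2N}\Big\rfloor,\qquad \varepsilon_0=\frac1{N^2\ell}.
$$
Then $\varepsilon_0\le K\varepsilon$. Let $\xi_i=\cos^2(\pi i/N)$ for $i<N$ and $\xi_N=0$. Define
$$
V(t)=\big[(1-t)^\ell\,\Psi_N(1-(1-t)^\ell)\big]^2=\prod_{i=1}^N\Big(\frac{(1-t)^\ell-\xi_i}{1-\xi_i}\Big)^2 .
$$
Its degree is $2N\ell\le k-1$. By (4) and $(1-t)^{-\ell}-1\ge\ell t$,
$$
0\le V(t)\le\min\{1,\varepsilon_0/t\}^2\quad\text{on }[0,1].
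$$
For $s>0$, every factor of $V(-s)$ is at least 1, and the first gives $V(-s)\ge1+s/(\pi^2\varepsilon_0)$.

For $a\in(0,1)$, we have $t^a=c_a\int_0^\infty\frac t{t+s}s^{a-1}ds$ with $c_a=\sin(\pi a)/\pi$. Set
$$
P_a(t)=c_a\int_0^\infty\frac t{t+s}\Big(1-\frac{V(t)}{V(-s)}\Big)s^{a-1}\,ds .
$$
The integrand is a polynomial in $t$ of degree at most $k-1$. We take $P=P_A$ if $A<1$, and $P(t)=tP_{A-1}(t)$ if $1<A<2$.

*The error.* On $[0,1]$,
$$
0\le t^a-P_a(t)\le V(t)\,c_a\int_0^\infty\frac{s^{a-1}\,ds}{1+s/(\pi^2\varepsilon_0)}=(\pi^2\varepsilon_0)^aV(t).
$$
If $A<1$, the claimed bound follows from $B<2$. If $A>1$, it follows from $B<1$ and $tV(t)\le\varepsilon_0\min\{1,\varepsilon_0/t\}$.

*The coefficients.* Write $z=1-t$, $\zeta=1+s$ and $V(t)=\sum_mv_mz^m$. Let $\|\cdot\|$ denote the sum of the absolute coefficients in $z$. We have
$$
\frac t{t+s}\big(V(-s)-V(t)\big)=\sum_{m\ge1}v_m(1-z)\sum_{i=0}^{m-1}\zeta^{m-1-i}z^i .
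$$
By telescoping, the polynomial multiplying $v_m$ has norm $2\zeta^{m-1}$. Moreover,
$$
\frac{\sum_m|v_m|\zeta^m}{V(-s)}\le\prod_{i<N}\Big(\frac{\zeta^\ell+\xi_i}{\zeta^\ell-\xi_i}\Big)^2\le\prod_{i<N}\frac4{\sin^4(\pi i/N)}\le64^{N-1},
$$
because $\prod_{i<N}\sin(\pi i/N)=N2^{1-N}$. Since $c_a\int_0^\infty s^{a-1}(1+s)^{-1}ds=1$, the coefficient integrals converge absolutely and $\|P_a\|\le2\cdot64^{N-1}$. Therefore $\|P\|\le4\cdot64^{N-1}\le4n^{1/40}$. ∎

### A.3 Proof of Lemma 2.2

*Case 1: $\beta>0$ and $B\le1$.* Take $\mu=(p+p')/2$. The function $-b^B$ is convex. The midpoint Jensen gap of $b^{1+\beta}$ is comparable to $\phi$ by Appendix A.1. This proves the claim.

For the other cases, put
$$
a_j=\Big(\frac{p_j^B+(p'_j)^B}2\Big)^{1/B},\qquad \Gamma=\sum_j\Big[\frac{p_j^{1+\beta}+(p'_j)^{1+\beta}}2-a_j^{1+\beta}\Big].
$$
Each summand is a Jensen gap of the strictly convex function $v^{(1+\beta)/B}$. Appendix A.1 therefore gives $\Gamma\asymp\Phi(p,p')$.

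*Case 2: $\beta=0$.* Here $A,B<1$, $\sum_ja_j=1-\Gamma$, and $S(q,p)=(1-\sum_jq_j^Ap_j^B)/(AB)$. Take $\mu_j=a_j+\Gamma/J$. Then $\mu_j^B\ge a_j^B+B\Gamma/J$ and $\sum_jq_j^A\ge1$. Hence $S(q,\mu)$ is below the average of $S(q,p)$ and $S(q,p')$ by at least $\Gamma/(AJ)$.

*Case 3: $B>1$.* Here $A<1$ and $\sum_ja_j\ge1$. Direct substitution gives
$$
\sum_jD(q_j,a_j)=\tfrac12S(q,p)+\tfrac12S(q,p')-\Gamma/A .
$$
Let $\mu$ minimize $\sum_jD(\mu_j,a_j)$ over $\{\mu\ge0:\sum_j\mu_j\le1\}$. In the coordinates $\mu_j^A$, this set is compact and convex, and the objective is strictly convex and continuously differentiable. So $\mu$ is unique and depends continuously on $a$.

If $\sum_j\mu_j<1$, then $\mu$ minimizes the objective over the whole orthant. This forces $\mu=a$, a contradiction. Thus $\mu\in\Delta_J$.

The first-order condition reads $\sum_j(\mu_j^B-a_j^B)(q_j^A-\mu_j^A)\ge0$ for every $q\in\Delta_J$. Summing the identity
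$$
D(q_j,a_j)-D(q_j,\mu_j)=D(\mu_j,a_j)+\frac{1+\beta}{AB}(\mu_j^B-a_j^B)(q_j^A-\mu_j^A)
$$
over $j$ gives $S(q,\mu)\le\sum_jD(q_j,a_j)$, as required. ∎

### A.4 Proof of Lemma 3.1

For bounded $Q\ge0$, let $r=(EQ^A)^{1/A}$. Expanding $D$ gives
$$
E\,D(Q,b)=v+D(r,b),\qquad v=E\,D(Q,r)=\frac{EQ^{1+\beta}-r^{1+\beta}}B . \tag{5}
$$
For $Q=Q_u$, we get $r=u^{(1-A)/A}\neq1$, and $v$ equals $v_u=u^{-\beta}(1-u^{B/A})/B>0$. Substitution gives
$$
\frac{E\,D(Q_u,1)}{v_u}=1+\frac{D(r,1)}{v_u}=\kappa(u)>1 .
$$
The function $\kappa$ is continuous and tends to 1 as $u\uparrow1$. As $u\downarrow0$, it tends to 1 if $\beta>0$ and to $1/A$ if $\beta=0$. So $1<C^*<\infty$. When $\beta=0$, we also have $\kappa(u)=(1-u^B)/(A(1-u^{B/A}))\le1/A$, whence $C^*=1/A$.

Now let $Q$ be general. The case $EQ=0$ is trivial, so by homogeneity assume $EQ=1$. By Jensen's inequality, $EQ^A=u^{1-A}$ for some $u\in(0,1]$. If $u=1$, then $r=1$ and (5) finishes the proof.

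Otherwise, consider the convex function $\Lambda(a)=\log EQ^a$, which vanishes at $a=1$. For $\beta>0$, monotonicity of its chord slopes gives
$$
\frac{\Lambda(1+\beta)}\beta\ge\frac{\Lambda(A)}{A-1}=-\log u .
$$
Thus $EQ^{1+\beta}\ge u^{-\beta}$, which also holds for $\beta=0$. So $Q$ has the same $r$ as $Q_u$, and $v\ge v_u$. By (5),
$$
E\,D(Q,1)\le\kappa(u)\,v\le C^*E\,D(Q,b). \qquad ∎
$$

### A.5 Proof of Theorem 3.2

We first reduce the problem to a comparison of two laws on the simplex.

**Lemma A.1.** *Assume (A2). For laws $\Pi_0,\Pi_1$ on $\Delta_J$, put*
$$
F_i(p)=\int S(q,p)\,d\Pi_i(q),\qquad F_i^\circ=\min_{\Delta_J}F_i,\qquad \mathbb Q_i=\int q^{\otimes k}\,d\Pi_i(q).
$$
*Suppose that $n\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\delta<1$. For any probability weights $w_0,w_1$,*
$$
\mathcal E_{n,k}(C)\ge(1-\delta)\min_p\sum_iw_i\big(F_i(p)-F_i^\circ\big)-(C-1)\sum_iw_iF_i^\circ .
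$$

*Proof.* Suppose first that both laws are carried by $\Delta_J^\circ$. Partition $\mathcal X$ into $M$ cells of equal mass. Draw $I\in\{0,1\}$ with probabilities $w_0,w_1$. Let $p^*$ be constant on each cell, with independent values drawn from $\Pi_I$. Since $\mathcal P$ contains the constants and $F_i$ is continuous, $E\mathcal R^\circ\le\sum_iw_iF_i^\circ$.

Let $X_0$ be an independent test input, so that $E\mathcal R(\widehat f)=E\,S(p^*(X_0),\widehat f(X_0))$. Except with probability at most $n^2/M$, the points $X_0,\dots,X_n$ lie in distinct cells. Condition on such points and on the learner's random seed. Given $I=i$, the labels then have law $\mathbb Q_i^{\otimes n}$, and $p^*(X_0)\sim\Pi_i$ is independent of them.

The two label laws have a common part of mass at least $1-\delta$, and $F_i-F_i^\circ\ge0$. The conditional expected risk is therefore at least
$$
\sum_iw_iF_i^\circ+(1-\delta)\min_p\sum_iw_i\big(F_i(p)-F_i^\circ\big).
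$$
Bound the supremum over $p^*$ from below by this average, and let $M\to\infty$.

For general laws, apply this result to their images under $q\mapsto(1-\eta)q+\eta\mathbf 1/J$. This map passes all labels through a common noise channel, so it does not increase total variation. As $\eta\downarrow0$, the corresponding functions $F_i$ converge uniformly. ∎

Next we match many moments while changing the extremal pair of Lemma 3.1 very little. Fix $u\in(0,1)$. Let $\sigma_0$ be the point mass at $\tau$, and let $\sigma_1$ be the law of $\tau Q_u$.

**Lemma A.2.** *For every integer $L\ge1$ and every $0<\tau\le u/36$, there are laws $\nu_0,\nu_1$ on $[0,L^2]$ with equal moments up to order $L$ such that*
$$
\nu_i\ge(1-K\tau^2)\sigma_i,\qquad \int(1+t)^2\,d|\nu_i-\sigma_i|(t)\le K\tau^2 . \tag{6}
$$
*Here $K$ depends only on $u$.*

*Proof.* We use Markov's inequality: a polynomial $g$ of degree at most $m$ on an interval of length $l$ satisfies $\|g'\|_\infty\le2m^2\|g\|_\infty/l$.

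Let $g$ have degree at most $L$, with $|g(t)|\le(1+t)^2$ on $[0,L^2]$. Put $U(t)=\Psi_L(t/L^2)^2$. By (4), $U(0)=1$, $|U|\le1$ and $|gU|\le4$ on this interval. Both $U$ and $gU$ have degree at most $3L$, so each differentiation multiplies their supremum norm by at most 18.

Consequently $U\ge1/2$ on $[0,1/36]$. By the quotient rule, $|g''|$ is bounded there by an absolute constant. The laws $\sigma_0,\sigma_1$ are supported in $[0,1/36]$ and have the same mean, so Taylor's formula gives $|\int g\,d(\sigma_1-\sigma_0)|\le K\tau^2$.

Equip the continuous functions on $[0,L^2]$ with the norm $\sup_t|g(t)|/(1+t)^2$. The Hahn–Banach and Riesz theorems give a signed measure $\chi$ with $\int(1+t)^2d|\chi|\le K\tau^2$ that agrees with $\sigma_1-\sigma_0$ on polynomials of degree at most $L$. Its positive and negative parts have the same mass $m_0\le K\tau^2$. The laws
$$
\nu_0=\frac{\sigma_0+\chi^+}{1+m_0},\qquad \nu_1=\frac{\sigma_1+\chi^-}{1+m_0}
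$$
have all the required properties. ∎

**The two priors.** The constants $u,\tau,\delta$ and $h_0\le1/12$ will be fixed below, independently of $n$ and $k$. Set
$$
L=\min\{k,\lceil\log_2(n/\delta)\rceil\},\qquad h=\frac{h_0}{kL}\asymp\varepsilon .
$$
Let $\Pi_i$ be the law of $q=e_2+ht(e_1-e_2)$ with $t\sim\nu_i$. Note that $0\le ht\le L/(12k)$.

In the expansion of $q^{\otimes k}$, the coefficient of $(ht)^m$ has $\ell^1$-norm at most $\binom km2^m$. The terms with $m\le L$ have equal expectations under the two priors. Hence
$$
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\sum_{m=L+1}^k\binom km\Big(\frac L{6k}\Big)^m\le\sum_{m=L+1}^k\Big(\frac e6\Big)^m\le\frac\delta n .
$$
The last sum is empty if $L=k$, and is at most $2^{-L}$ otherwise. So Lemma A.1 applies.

**The bound for $1\le C<C^*$.** Take $h_0=1/12$. Choose $u$ and $\kappa'$ with $C<\kappa'<\kappa(u)$. Let $r=u^{(1-A)/A}\le1/u$ and $v=E\,D(Q_u,r)>0$.

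By Lemma 3.1, $E\,D(Q_u,z)\ge\kappa'v$ for $z$ in a neighbourhood of 1. Outside that neighbourhood, $D(1,z)$ is bounded away from zero. We can therefore fix $w_1>0$ so small that, with $w_0=1-w_1$,
$$
w_0D(1,z)+w_1E\,D(Q_u,z)\ge w_1\kappa'v\qquad\text{for all }z\ge0 .
$$
Fix $\delta>0$ with $(1-\delta)\kappa'>C-\delta$.

For $p\in\Delta_J$, write $p_1=h\tau z$ and keep only the first coordinate of $S$. Homogeneity and the first part of (6) give
$$
\sum_iw_iF_i(p)\ge(1-K\tau^2)(h\tau)^{1+\beta}w_1\kappa'v .
$$

To bound $F_i^\circ$, evaluate $F_i$ at $e_2+h\tau z_i(e_1-e_2)$, where $z_0=1$ and $z_1=r$. Since $D(t,\tau z_i)\le K(1+t)^2$, the second part of (6) shows that the first coordinate contributes at most
$$
h^{1+\beta}\Big(\int D(t,\tau z_i)\,d\sigma_i+K\tau^2\Big).
$$
By (2) and (6), the second coordinate contributes at most $Kh^2\int(t-\tau z_i)^2d\nu_i\le Kh^2\tau^2$. The other coordinates contribute nothing. Thus
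$$
\sum_iw_iF_i^\circ\le(h\tau)^{1+\beta}\big(w_1v+K\tau^{1-\beta}\big).
$$
Lemma A.1 now yields
$$
\mathcal E_{n,k}(C)\ge(h\tau)^{1+\beta}\Big\{w_1v\big[(1-\delta)\kappa'-(C-\delta)\big]-K\tau^{1-\beta}\Big\},
$$
where $K$ does not depend on $\tau$. As $\beta<1$, a small fixed $\tau$ makes the term in braces positive. This proves $\mathcal E_{n,k}(C)\ge c\varepsilon^{1+\beta}$.

**The bound for $C=1$.** It remains to prove $\mathcal E_{n,k}(1)\ge c\varepsilon^{2A}$ when $2A<1+\beta$. In this case $A<1$. Take $u=\delta=w_0=w_1=1/2$. By (6),
$$
\int t^A\,d(\nu_0-\nu_1)\ge(1-2^{A-1})\tau^A-K\tau^2 .
$$
Fix $\tau$ so that the right side is positive.

Replace each $\Pi_i$ by its equal mixture with the point mass at $e_1$. This only decreases the total variation above. With $\rho_{ij}=\int q_j^A\,d\Pi_i$,
$$
F_i(p)=\frac1A\sum_j\Big[p_j^{1+\beta}-\frac{1+\beta}B\rho_{ij}p_j^B\Big]+\text{constant}.
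$$
Uniformly in $L$, we have
$$
\rho_{i1}=\tfrac12+O(h^A),\qquad \rho_{01}-\rho_{11}\ge ch^A,\qquad \rho_{i2}=\tfrac12+O(h),\qquad \rho_{ij}=0\quad(j>2).
$$

Let $p^{(i)}$ minimize $F_i$. Integrate Lemma 2.2 with $p'=p^{(i)}$, and use $\phi(a,b)\ge(a-b)^2$ on $[0,1]^2$. This gives
$$
F_i(p)-F_i^\circ\ge2c_0\|p-p^{(i)}\|_2^2 .
$$

The same argument shows that the limiting objective, with $\rho=(1/2,1/2,0,\dots,0)$, has a unique minimizer. By symmetry its first two coordinates are equal. No other coordinate is larger, since exchanging it with the first would lower the objective. Both are therefore at least $1/J$. By uniform convergence, $p_1^{(i)},p_2^{(i)}\ge1/(2J)$ once $h_0$ is small.

We may thus differentiate in the direction $e_1-e_2$, and obtain
$$
p_1^\beta-\rho_{i1}p_1^{B-1}=p_2^\beta-\rho_{i2}p_2^{B-1}\qquad\text{at }p=p^{(i)} .
$$
This equation expresses $\rho_{i1}$ as a Lipschitz function of $(p_1,p_2,\rho_{i2})\in[1/(2J),1]^2\times[0,1]$. Hence
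$$
ch^A\le K\big(\|p^{(0)}-p^{(1)}\|_2+h\big),
$$
with constants independent of $h_0$. Since $A<1$, a further decrease of $h_0$ gives $\|p^{(0)}-p^{(1)}\|_2\ge ch^A$. Every $p$ is at least half this distance from one of the two minimizers. Lemma A.1 therefore gives $\mathcal E_{n,k}(1)\ge ch^{2A}$. ∎

### A.6 Proof of Theorem 3.3

Let $f^\circ$ minimize $\mathcal R$ over $\mathcal F$. On $[0,1]^2$, the function $D(a,\cdot)$ is uniformly Hölder with exponent $\min\{B,1\}$. So $\mathcal R(f^\circ)\le\mathcal R^\circ+K/n$. Also, $\log|\mathcal F|\le K\log n$.

Write $\mathcal L=E\widehat{\mathcal L}$, $\overline\Phi=E\widehat\Phi$ and $\operatorname{err}(t)=t^A-P(t)$. For a number $c_1$ that does not depend on $f$,
$$
\mathcal L(f)+c_1-\mathcal R(f)=\frac{1+\beta}{AB}\,E_G\sum_j\operatorname{err}(p_j^*(X))\,f_j(X)^B . \tag{7}
$$
Let $W=\max_{\mathcal F}|\widehat{\mathcal L}-\mathcal L|+\max_{\mathcal F^2}|\widehat\Phi-\overline\Phi|$. Since $|H_{ij}|\le4n^{1/40}$, Hoeffding's inequality gives
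$$
EW\le Kn^{1/40}\sqrt{\log n/n}\le Kn^{-9/20}.
$$

**Part (i).** Compare the selected pair with $(f^{(1)},f^\circ)$ and with $(f^\circ,f^{(2)})$. Averaging the two inequalities gives
$$
\frac12\sum_{l=1}^2\widehat{\mathcal L}(f^{(l)})-c_0\widehat\Phi(f^{(1)},f^{(2)})\le\widehat{\mathcal L}(f^\circ)-\frac{c_0}2\sum_{l=1}^2\widehat\Phi(f^{(l)},f^\circ).
$$
By (7), Lemma 2.1, (3) and Jensen's inequality,
$$
\big|(\mathcal L-\mathcal R)(f)-(\mathcal L-\mathcal R)(f^\circ)\big|\le K\varepsilon^A\,\overline\Phi(f,f^\circ)^\omega .
$$
Combining these two displays with Lemma 2.2, we get
$$
\mathcal R(\widehat f)-\mathcal R(f^\circ)\le\frac12\sum_{l=1}^2\Big[K\varepsilon^A\,\overline\Phi(f^{(l)},f^\circ)^\omega-c_0\overline\Phi(f^{(l)},f^\circ)\Big]+KW .
$$
The supremum of $K\varepsilon^Ax^\omega-c_0x$ over $x\ge0$ is a constant multiple of $\varepsilon^{A/(1-\omega)}=\varepsilon^\gamma$. Taking expectations proves (i).

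**Part (ii).** Lemma 2.1 and (3) give, for $a,b\in[0,1]$,
$$
|\operatorname{err}(a)|\,b^B\le K\varepsilon^{1+\beta}+K\varepsilon^AD(a,b)^{B/(1+\beta)} .
$$
Let $\delta=(C-1)/(C+1)$. By Young's inequality and (7), for every $f$,
$$
|\mathcal L(f)+c_1-\mathcal R(f)|\le\delta\,\mathcal R(f)+K\varepsilon^{1+\beta}.
$$
The minimizer of $\widehat{\mathcal L}$ therefore satisfies
$$
(1-\delta)\mathcal R(\widehat f)\le(1+\delta)\mathcal R(f^\circ)+K\varepsilon^{1+\beta}+2W,
$$
which proves (ii).

**Part (iii).** We turn Lemma 3.1 into a family of linear tests and construct a forecast that passes them. The second step is the minimax form of defensive forecasting (Vovk et al., 2005; Gupta et al., 2022).

*Step 1: linear tests.* Fix $m,b\in[0,1]$, and let $g(q)=D(q,m)-C^*D(q,b)$. Then $g(m)\le0$. For $q_1<m<q_2$, apply Lemma 3.1 to the law on $\{q_1,q_2\}$ with mean $m$. This gives
$$
\frac{g(q_1)}{m-q_1}+\frac{g(q_2)}{q_2-m}\le0 .
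$$
Define the Borel function
$$
\psi(m,b)=\sup_{m<q\le1}\frac{g(q)_+}{q-m}-\sup_{0\le q<m}\frac{g(q)_+}{m-q},
$$
where an empty supremum is zero. By the preceding inequality, at most one of the two suprema is positive, and
$$
D(q,m)-C^*D(q,b)\le\psi(m,b)(q-m)\qquad\text{for all }q\in[0,1]. \tag{8}
$$
By (2), $g(q)\le D(q,m)\le K|q-m|$. So $|\psi|\le K_1$ for a constant $K_1$.

*Step 2: the forecast.* Let $\mathcal M$ be a finite $(1/n)$-net of $\Delta_J$ in the $\ell^1$-norm. Start with weights $w_1(f)=1$ for $f\in\mathcal F$. At step $i$, choose for each $x$ a distribution $\nu_i(\cdot\mid x)$ on $\mathcal M$ such that
$$
Z_i(f;x,y)=\sum_{m\in\mathcal M}\nu_i(m\mid x)\sum_j\psi(m_j,f_j(x))\big(\mathbb I(y=j)-m_j\big)
$$
satisfies
$$
\sum_fw_i(f)Z_i(f;x,y)\le\frac{K_1}n\sum_fw_i(f)\qquad\text{for every label }y .
$$
Such a distribution exists by the finite minimax theorem: against any distribution of $y$, the nearest point of $\mathcal M$ achieves the bound in expectation. Taking the lexicographically smallest solution makes the choice measurable.

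Update the weights by
$$
w_{i+1}(f)=w_i(f)\big(1+\eta Z_i(f;X_i,Y_{i1})\big),\qquad \eta=\min\Big\{\frac1{4K_1},\sqrt{\frac{\log n}n}\Big\}.
$$
Since $|Z_i|\le2K_1$, the weights stay positive. Their total never exceeds $|\mathcal F|e^{\eta K_1}$. Applying $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to the weight of $f^\circ$ gives
$$
\frac1n\sum_{i=1}^nZ_i(f^\circ;X_i,Y_{i1})\le\frac{\log|\mathcal F|}{\eta n}+\frac{K_1}n+4\eta K_1^2\le K\sqrt{\frac{\log n}n}.
$$
By (8), the conditional expectation of the $i$-th summand given the past is at least
$$
E_G\sum_m\nu_i(m\mid X)\,S(p^*(X),m)-C^*\mathcal R(f^\circ).
$$

Finally, draw $I$ uniformly from $\{1,\dots,n\}$ and $U$ uniformly from $[0,1]$, independently of each other and of the data. Let $\widehat f(x)$ be the $U$-quantile of $\nu_I(\cdot\mid x)$ in a fixed ordering of $\mathcal M$. The last two displays give $E\mathcal R(\widehat f)\le C^*\mathcal R(f^\circ)+K\sqrt{\log n/n}$, which proves (iii). ∎
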